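# How faint can an edge be? Sharp margins for parent faithfulness in vector autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parent faithfulness says that an edge of a local independence graph is visible as Granger causality, whatever the conditioning set. We ask how faint an edge can be made in a first-order vector autoregression. If the source process is sub-Gaussian and its innovation is not Gaussian, the transfer entropy across an edge of weight $a$ is at least a constant times a power of $a$, uniformly in the dimension and the conditioning set. For a class of bounded innovations that includes the uniform law, we find the exact power. The worst case is of order $a^{2\lfloor L\rfloor}$, where $L$ is the range of the source divided by the range of its innovation. The exponent is at most 4 for the empty conditioning set, and it is 2 if one conditions on all other parents. This gives guarantees for structure learning with inexact tests and no faithfulness assumption.

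## 1 Introduction

A constraint-based learning algorithm deletes an edge when a test finds no dependence, so it relies on some form of faithfulness. With finite data, it also needs the dependence to be bounded away from zero (Zhang and Spirtes, 2003). In Gaussian DAG models, this stronger requirement fails on a large set of parameters (Uhler et al., 2013).

For stochastic processes, Mogensen (2024) arranges faithfulness assumptions in a hierarchy and shows that a weak one, *parent faithfulness*, suffices for learning the graph. In his experiments with first-order autoregressions, a single test per pair of nodes compares well with a search over conditioning sets. He points to violations and near-violations of faithfulness as an explanation.

In this paper, we ask how close to a violation such a process can come. We fix one edge and its weight, and we let an adversary choose the rest of the network and the conditioning set. For Gaussian innovations, the adversary can erase the edge. For other sub-Gaussian innovations, the adversary cannot, and for many bounded innovations we determine the best that can be done, up to constant factors. Proofs are in the supplementary material.

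### 1.1 Vector Autoregressions

Let $V=\{1,\ldots,n\}$. By a *VAR(1)-process*, we mean the stationary solution of
$$X_t=AX_{t-1}+\varepsilon_t,\qquad t\in\mathbb Z .$$
The matrix $A$ has spectral radius less than one. The vectors $\varepsilon_t$ are i.i.d., and their entries, the *innovations*, are independent with finite, positive variances.

The graph $\mathcal D$ of the process contains all self-edges, and for $\alpha\neq\beta$ it contains $\alpha\to\beta$ if and only if $A_{\beta\alpha}\ne0$. We write $\mathrm{pa}(\beta)$ for the parents of $\beta$, including $\beta$ itself. Below, an *edge* always joins two distinct nodes.

### 1.2 Granger Causality

For $C\subseteq V$, let $X^C_{\le0}=(X^\gamma_t:\gamma\in C,\ t\le 0)$.

**Definition 1.1** (Transfer entropy, Schreiber, 2000). For $\alpha\notin C$, the *transfer entropy* from $\alpha$ to $\beta$ given $C$ is the conditional mutual information
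$$\mathrm{TE}(\alpha,\beta\mid C)=I(X_1^\beta;X^\alpha_{\le0}\mid X^C_{\le0}).$$

It is zero exactly when $\alpha$ is Granger-noncausal for $\beta$ given $C$, in the conditional independence sense used by Mogensen (2024). It does not change if we shift or rescale a coordinate process.

### 1.3 Notions of Faithfulness

**Definition 1.2** (Mogensen, 2020, 2024). The process is *parent faithful* if $\mathrm{TE}(\alpha,\beta\mid C)>0$ for every edge $\alpha\to\beta$ and every $C\not\ni\alpha$. It is *ancestor faithful* if the same holds whenever there is a directed path from $\alpha$ to $\beta$ on which no node, except possibly $\beta$, is in $C$.

Faithfulness implies ancestor faithfulness, which implies parent faithfulness.

**Example 1.3.** Let $a\ne0$ and
$$X^u_t=\varepsilon^u_t,\quad X^\alpha_t=X^u_{t-1}+\varepsilon_t^\alpha,\quad X^w_t=\theta X^u_{t-1}+\varepsilon^w_t,\quad X^\beta_t=aX^\alpha_{t-1}+X^w_{t-1}+\varepsilon^\beta_t .$$
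If $\theta=-a$, the processes $X^u$ and $X^\beta$ are independent. Ancestor faithfulness then fails, whatever the innovations. If $\theta=-2a$, we have
$$X_0^\alpha=\varepsilon_0^\alpha+\varepsilon^u_{-1},\qquad X_1^\beta=a(\varepsilon_0^\alpha-\varepsilon^u_{-1})+\varepsilon_0^w+\varepsilon_1^\beta .$$
When $\varepsilon^u$ and $\varepsilon^\alpha$ have the same Gaussian law, the processes $X^\alpha$ and $X^\beta$ are independent, and parent faithfulness fails.

## 2 Uniform Parent Faithfulness

The second violation in Example 1.3 depends on Gaussianity. A law $\nu$ is *sub-Gaussian* if $\int e^{x^2/K^2}d\nu<\infty$ for some $K$.

**Theorem 2.1.** *Let $\nu$ be a nondegenerate sub-Gaussian law which is not Gaussian, and let $K>0$. There are $c>0$ and $k\in\mathbb N$, depending only on $\nu$ and $K$, with the following property. If a VAR(1)-process satisfies $\varepsilon_0^\alpha\sim\nu$, $E\exp((X_0^\alpha)^2/K^2)\le2$, and $\mathrm{Var}(X_0^\beta)\le1$, then*
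$$\mathrm{TE}(\alpha,\beta\mid C)\ \ge\ c\,\min(1,|A_{\beta\alpha}|)^{2k}\qquad\text{for all } C\not\ni\alpha .$$

**Corollary 2.2.** *A VAR(1)-process whose innovations are all sub-Gaussian and non-Gaussian is parent faithful.*

There is no exceptional set of matrices. The graph may be dense and cyclic, and any number of processes outside $C$ may confound the pair.

The proof uses one property of the model. The innovation $\varepsilon_0^\alpha$ has not reached any other process at time 0, and therefore
$$\varepsilon_0^\alpha\ \text{ is independent of }\ \big(X_0^\alpha-\varepsilon_0^\alpha,\ X_1^\beta-A_{\beta\alpha}X_0^\alpha,\ X^C_{\le0}\big).\tag{1}$$
Theorem 2.1 thus extends to any time series that satisfies (1), even if the remaining dynamics are nonlinear or of higher order.

## 3 Characterization of the Margin

We now determine the exponent for bounded innovations. For a law $\mu$, we write $\hat\mu(s)=\int e^{isx}d\mu(x)$, $s\in\mathbb C$.

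**Definition 3.1** (Simple law). A law $\nu$ is *simple* if it has a density, its support has convex hull $[0,1]$, and all but finitely many zeros of $\hat\nu$ have multiplicity one.

**Proposition 3.2.** *Every beta law is simple. So is every law on $[0,1]$ whose density is $C^2$ on $[0,1]$ and nonzero at both endpoints.*

This covers uniform and truncated Gaussian innovations, after rescaling.

**Definition 3.3** (Margins). Fix $\nu$ and $L\ge1$. For $a>0$, consider all VAR(1)-processes, of any dimension, with nodes $\alpha\ne\beta$ such that

- $\varepsilon_0^\alpha\sim\nu$, and $X_0^\alpha$ takes its values in an interval of length $L$,
- $\mathrm{Var}(X_0^\beta)\le1$ and $|A_{\beta\alpha}|\ge a$.

The *margin*, $m(a)$, is the infimum of $\mathrm{TE}(\alpha,\beta\mid C)$ over these processes and all $C\not\ni\alpha$. We define $m_\emptyset(a)$ by restricting to $C=\emptyset$, and $m_{\mathrm{pa}}(a)$ by restricting to sets that contain $\mathrm{pa}(\beta)\setminus\{\alpha\}$.

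The following is our main result. The symbol $\asymp$ means that the ratio of the two sides lies between positive constants that depend only on $\nu$ and $L$.

**Theorem 3.4.** *Let $\nu$ be simple and let $L\ge1$. As $a\to0$,*
$$m(a)\asymp a^{2\lfloor L\rfloor},\qquad m_\emptyset(a)\asymp a^{2\min(2,\lfloor L\rfloor)},\qquad m_{\mathrm{pa}}(a)\asymp a^2 .$$
*The lower bounds hold for all $a\le1$. The order of $m(a)$ is attained with at most six nodes and a conditioning set consisting of $\beta$ and at most one other node.*

If $L<2$, no conditioning set can reduce the signal below order $a^2$. The adversary gains a further factor $a^2$ each time $L$ reaches a new integer. Confounding alone provides the first of these factors, and all later ones require conditioning.

The constant $L$ is easy to bound. If all innovations have range one and $\sum_\gamma|A_{\delta\gamma}|\le r<1$ for every $\delta$, we may take $L=1/(1-r)$ at every node, in any dimension.

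The lower bound on $m$ comes from counting zeros. To bring the transfer entropy down to order $a^{2k}$, the conditional characteristic function of $X_0^\alpha$ must have $k$ zeros near each zero of $\hat\nu$. A law on an interval of length $L$ has enough zeros only if $k\le L$. For uniform $\nu$, these are the conditions of Strang and Fix (1973) from approximation theory, which the $k$-fold convolution of $\nu$ satisfies.

For the upper bound, we let $X_0^\alpha$ be a sum of $k$ independent copies of its innovation. If a process in $C$ could respond to $X_0^\alpha$ without delay, an ordinary Gaussian cancellation would erase the edge. Property (1) forbids this. However, a symmetry under $k$th roots of unity lets the $k-1$ older summands imitate the whole sum in its first $k-1$ moments.

## 4 Structure Learning

### 4.1 Comparison with DAG-based Models

Parent faithfulness corresponds to adjacency faithfulness in DAGs (Ramsey et al., 2006). In a linear DAG model, an indirect path can cancel an edge whatever the noise; see Vollmer et al. (2026) for a general treatment. Corollary 2.2 therefore has no counterpart there. Existing results show that faithfulness is typical, for Bayesian networks (Boeken et al., 2024) and for Gaussian VARMA-processes (González-Pérez, 2025). They allow exceptional parameters and give no margin.

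Non-Gaussianity is known to help identify linear models (Shimizu et al., 2006), including autoregressions with hidden components (Geiger et al., 2015). For $C=\emptyset$, positivity of the transfer entropy is an instance of the Darmois–Skitovich theorem (see Kagan et al., 1973), and the use of zeros of entire characteristic functions goes back to Cramér (1936). Theorem 2.1 adds arbitrary conditioning and a uniform rate.

The closest quantitative results that we know of concern discrete Markov random fields of bounded degree (Bresler, 2015; Hamilton et al., 2017). They show that *some* neighbor, or small set of neighbors, outside the conditioning set remains informative. Our bounds hold for *each* parent and need no degree bound.

### 4.2 Learning with Inexact Tests

We recall three algorithms from Mogensen (2024). Each starts from the complete graph and deletes $\alpha\to\beta$, $\alpha\ne\beta$, when a test reports noncausality.

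- The CM-algorithm tests only $C=V\setminus\{\alpha\}$.
- The dSGS-algorithm tests every $C\not\ni\alpha$.
- The CS-algorithm first tests $C=\{\beta\}$. It then tests the current parents of $\beta$, excluding $\alpha$.

We let CS$_\emptyset$ denote the variant of CS which uses $C=\emptyset$ in the first step. A test has *resolution* $\eta$ if it reports noncausality when the transfer entropy is zero, and causality when it exceeds $\eta$.

**Corollary 4.1.** *Let $\nu$ be simple, $L\ge1$, and $0<a\le1$. Assume that each $\varepsilon_0^\alpha$ is a shift of $r_\alpha$ times a variable with law $\nu$, where $r_\alpha>0$, and that $X_0^\alpha$ has range at most $Lr_\alpha$. Assume that every edge satisfies $|A_{\beta\alpha}|r_\alpha\ge a\,\mathrm{Var}(X_0^\beta)^{1/2}$. There is $c=c(\nu,L)>0$ such that the output equals $\mathcal D$ for*

- *CM with resolution $ca^2$,*
- *CS$_\emptyset$ with resolution $ca^4$,*
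- *CS and dSGS with resolution $ca^{2\lfloor L\rfloor}$.*

By Theorem 3.4, a resolution of order $a^{2\lfloor L\rfloor}$ is also necessary if dSGS is to be sure of keeping a given edge of weight $a$. This quantifies the worst-case cost of searching over conditioning sets. The variant CS$_\emptyset$ still screens the candidate parents, and its exponent does not grow with $L$.

## 5 Discussion

For first-order autoregressions with sub-Gaussian, non-Gaussian innovations, parent faithfulness holds automatically and with a polynomial margin. By Example 1.3, this stops at the next level of the hierarchy, ancestor faithfulness.

Some questions remain open. Most of our constants come from compactness and are not explicit. For $C=\{\beta\}$ and $L\ge3$, our proofs only place the exponent between 4 and $2\lfloor L\rfloor$. The extremal processes use specially designed innovations at two auxiliary nodes, and the margin may be larger if all innovations are uniform. We do not treat sources with tails heavier than Gaussian.

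## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Boeken, P., Forré, P., and Mooij, J. M. (2024). Are Bayesian networks typically faithful? arXiv:2410.16004.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. *STOC*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41.

Geiger, P., Zhang, K., Schölkopf, B., Gong, M., and Janzing, D. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.

González-Pérez, I. (2025). Causality for VARMA processes with instantaneous effects: The global Markov property, faithfulness and instrumental variables. arXiv:2501.13037.

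Hamilton, L., Koehler, F., and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*.

Kagan, A. M., Linnik, Yu. V., and Rao, C. R. (1973). *Characterization Problems in Mathematical Statistics*. Wiley.

Mogensen, S. W. (2020). Causal screening in dynamical systems. *UAI*.

Mogensen, S. W. (2024). Faithful graphical representations of local independence. *AISTATS*. arXiv:2310.13796.

Ramsey, J., Spirtes, P., and Zhang, J. (2006). Adjacency-faithfulness and conservative causal inference. *UAI*.

Schreiber, T. (2000). Measuring information transfer. *Physical Review Letters*, 85.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 48.

Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR*, 7.

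Strang, G. and Fix, G. (1973). A Fourier analysis of the finite element variational method. In *Constructive Aspects of Functional Analysis*.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Titchmarsh, E. C. (1926). The zeros of certain integral functions. *Proceedings of the London Mathematical Society* (2), 25.

Uhler, C., Raskutti, G., Bühlmann, P., and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41.

Vollmer, S., Bazaluk, B., Markham, A., Reisach, A. G., Gresele, L., and Weichwald, S. (2026). Nonparametric faithfulness violations due to cancellations of directed paths. arXiv:2612.35099.

Zhang, J. and Spirtes, P. (2003). Strong faithfulness and uniform consistency in causal inference. *UAI*.

---

# Supplementary Material

## A Zeros and Mutual Information

Let $(\xi,Y)$ be real random variables with joint law $P$. Let $Q$ be the product of the marginals, and let $I=I(\xi;Y)=\mathrm{KL}(P\|Q)$. When $\xi$ has all exponential moments, we define, for $s\in\mathbb C$ and $t\in\mathbb R$,
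$$F(s,t)=Ee^{is\xi+itY},\qquad f(s)=F(s,0),\qquad g(t)=F(0,t).$$
We will use that $|g(t)|\ge E\cos(t(Y-EY))\ge1-t^2\mathrm{Var}(Y)/2$.

**Lemma A.1.** *For every complex $\psi\in L^2(P+Q)$,*
$$\Big|\int\psi\,dP-\int\psi\,dQ\Big|^2\le2I\int|\psi|^2\,d(P+Q).$$
*In particular,*
$$|F(s,t)-f(s)g(t)|\le2\sqrt I\,\big(Ee^{2|s||\xi|}\big)^{1/2}.\tag{2}$$

*Proof.* Let $p$ and $q$ be densities of $P$ and $Q$ with respect to $P+Q$. Write $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, and apply the Cauchy–Schwarz inequality and the bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$. ∎

**Lemma A.2.** *Let $\nu$ have all exponential moments. Let $\mathcal M$ be a weakly compact set of laws such that $\sup_{\mu\in\mathcal M}\int e^{r|x|}d\mu<\infty$ for all $r$. Assume that for each $\mu\in\mathcal M$ there are a zero $\zeta$ of $\hat\nu$ and a $j\in\{0,\ldots,k\}$ such that $\hat\mu^{(j)}(\zeta)\ne0$. Then there is $c=c(\nu,\mathcal M,k)>0$ such that*
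$$I(\xi;Y)\ge c\min(1,|a|)^{2k}$$
*whenever $a\ne0$, the law of $\xi$ is in $\mathcal M$, $\mathrm{Var}(Y)\le4$, and some $\varepsilon\sim\nu$ is independent of $(\xi-\varepsilon,Y-a\xi)$.*

*Proof.* All constants in this proof depend only on $\nu$, $\mathcal M$, and $k$. The maps $\mu\mapsto\hat\mu^{(j)}(\zeta)$ are continuous on $\mathcal M$ by uniform integrability. By compactness, there are a finite set $\mathcal Z$ of zeros of $\hat\nu$ and a $\delta>0$ such that
$$\max_{\zeta\in\mathcal Z,\ j\le k}|\hat\mu^{(j)}(\zeta)|/j!\ \ge\ \delta\qquad\text{for all }\mu\in\mathcal M .$$
Choose $\zeta\in\mathcal Z$ attaining this maximum for the law of $\xi$.

Let $0<b\le1$. On $[-1,1]$, the function $x\mapsto f(\zeta+bx)$ differs from its Taylor polynomial of degree $k$ by at most $B_1b^{k+1}$. One coefficient of this polynomial has modulus at least $\delta b^k$. All norms on the polynomials of degree at most $k$ are equivalent, so there are $c_1>0$ and $b_0\in(0,1/2]$ such that
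$$\max_{h\in[-b,b]}|f(\zeta+h)|\ge c_1b^k\qquad\text{for }0<b\le b_0.\tag{3}$$

The independence assumption gives
$$F(s,t)=\hat\nu(s+at)\,E\,e^{i(s+at)(\xi-\varepsilon)+it(Y-a\xi)},$$
so $F(\zeta-at,t)=0$ for all real $t$. Take $b=b_0\min(1,|a|)$ and $h\in[-b,b]$, and put $t=-h/a$. Then $|t|\le1/2$, and hence $|g(t)|\ge1/2$. Inequality (2) at $s=\zeta+h$ gives $|f(\zeta+h)|\le B_2\sqrt I$. Together with (3), this proves the lemma. ∎

## B Imitating an Innovation

Throughout, $N,N_1,N_2,\ldots$ are standard Gaussian variables, independent of each other and of all other variables from which the models are built. Let $H_j$ be the monic Hermite polynomials, so that $EH_j(N)H_l(N)=j!\,1_{j=l}$. We use the following classical facts (Szegő, 1975; Abramowitz and Stegun, 1964).

- **H1.** $EH_j(y+N)=y^j$ for $y\in\mathbb C$.
- **H2** (Gauss quadrature). The zeros $x_1,\ldots,x_k$ of $H_k$ are real and distinct, and their Lagrange basis polynomials satisfy $E\ell_i(N)>0$.
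- **H3** (Mehler's formula). For $|\rho|<1$ and real $x$, the law of $\rho x+\sqrt{1-\rho^2}N$ has density $\sum_{j\ge0}\rho^jH_j(x)H_j(\cdot)/j!$ with respect to the law of $N$.
- **H4** (Cramér's inequality). $H_j(x)^2\le2\,j!\,e^{x^2/2}$ for real $x$.

**Lemma B.1.** *Let $k\ge2$, let $e_0,\ldots,e_{k-1}$ be i.i.d. with values in $[0,1]$, and put $U=e_1+\cdots+e_{k-1}$ and $\xi=U+e_0$. There are $M>0$ and a real random variable $S$ with finitely many values such that $(U,S)$ is independent of $e_0$ and*
$$E\big[H_j\big((S-\xi)/M\big)\,\big|\,\xi\big]=0\qquad\text{for }1\le j<k.$$

*Proof.* Let $\omega=e^{2\pi i/k}$ and $\Gamma=\sum_{l=0}^{k-1}\omega^le_l$. A cyclic shift of $e=(e_0,\ldots,e_{k-1})$ preserves its law, fixes $\xi$, and multiplies $\Gamma$ by $\omega$. Therefore,
$$E[\Gamma^j\mid\xi]=0\qquad\text{for }1\le j<k.\tag{4}$$
The complex variable $\xi-\Gamma=\sum_{l\ge1}(1-\omega^l)e_l$ does not involve $e_0$, and its modulus is at most $2k$. We now replace it by a real variable.

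For $z\in\mathbb C$, let $p_i(z)=\operatorname{Re}E\ell_i(z/M+N)$. These $k$ numbers sum to one. By H2, we can choose $M$ so large that they are positive for all $|z|\le2k$. Given $e$, let $S=Mx_i$ with probability $p_i(\xi-\Gamma)$. Then $(U,S)$ is independent of $e_0$.

Every real polynomial $\pi$ of degree less than $k$ equals $\sum_i\pi(x_i)\ell_i$, so
$$E[\pi(S/M)\mid e]=\operatorname{Re}E\big[\pi\big((\xi-\Gamma)/M+N\big)\mid e\big].$$
For fixed $e$, take $\pi(x)=H_j(x-\xi/M)$. By H1, the right-hand side is $\operatorname{Re}\,[(-\Gamma/M)^j]$. The lemma now follows from (4). ∎

The next construction bounds a divergence between Gaussian mixtures by matching moments, as in Cai and Low (2011). It stores one variable in the fine digits of another, a device that Shah and Peters (2020) use for a different purpose.

**Proposition B.2.** *Let $\nu$ have a density on $[0,1]$, and let $k\ge2$. There is $B=B(\nu,k)$ such that, for all small $a>0$, some VAR(1)-process on the nodes $\{u,v,w,\alpha,\beta,\gamma\}$ satisfies $\varepsilon_0^\alpha\sim\nu$, $X_0^\alpha\in[0,k]$, $\mathrm{Var}(X_0^\beta)\le4$, $A_{\beta\alpha}=a$, and*
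$$\mathrm{TE}(\alpha,\beta\mid\{\beta,\gamma\})\le Ba^{2k}.$$

*Proof.* Take $e_0,U,\xi,S$, and $M$ from Lemma B.1, with $e_l\sim\nu$. Assume that $ak\le1$ and that $\rho=2aM\le1/2$.

*Step 1: the process.* We will choose positive integers $q,q'$ and a number $\kappa>0$ below, always such that $2a\kappa|S|\le1/(2q)$. Put
$$J=\lfloor qU\rfloor,\qquad U'=(J+\tfrac12)/q+2a\kappa S .$$
Almost surely, $U'\in[0,k-1]$ and $|U'-U|\le1/q$. Let $W$ be uniform on $\{1,\ldots,q'\}$ and independent of everything else. Define
$$\begin{aligned}
X_t^u&=\varepsilon_t^u, & X_t^\alpha&=X^u_{t-1}+\varepsilon_t^\alpha, & X_t^\gamma&=X^u_{t-1}+\kappa X^v_{t-1}+\varepsilon_t^\gamma,\\
X_t^v&=\varepsilon_t^v, & X_t^w&=X^v_{t-1}+\varepsilon_t^w, & X_t^\beta&=aX^\alpha_{t-1}+X^w_{t-1}+\varepsilon_t^\beta .
\end{aligned}$$
Here $\varepsilon^u$ has the law of $U'$, $\varepsilon^\alpha$ has law $\nu$, and $\varepsilon^\gamma$ has the law of $W/q+\kappa\sqrt{1-\rho^2}N$. The other innovations are standard Gaussian. The matrix $A$ is nilpotent.

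The triples $(X_t^\alpha,X^\beta_{t+1},X_t^\gamma)$ are i.i.d., since they involve disjoint sets of innovations. Each is distributed as $(\xi',Y,Z)$, where
$$\xi'=U'+e_0,\qquad Y=a\xi'+N_2+N_3+N_4,\qquad Z=(J+W+\tfrac12)/q+\kappa Z',$$
and
$$Z'=R+N_2,\qquad R=2aS+\sqrt{1-\rho^2}N_1 .$$
The conditions on the range and the variance follow. Moreover, $\mathrm{TE}(\alpha,\beta\mid\{\beta,\gamma\})=I(\xi';Y\mid Z)$.

*Step 2: conditioning on $Z'$.* Let $P'$ be the law of $(\xi',Y,Z')$. Let $Q'$ be the law obtained when $R$ is replaced by $2a\xi'+N_1$. After this replacement,
$$Y-Z'/2=(N_2-N_1)/2+N_3+N_4 .$$
This is independent of $(\xi',N_1+N_2)$, and hence of $(\xi',Z')$. Under $Q'$, the variables $\xi'$ and $Y$ are therefore conditionally independent given $Z'$. It follows that $I(\xi';Y\mid Z')\le\mathrm{KL}(P'\|Q')$.

Put $\Theta=(S-\xi')/M$. It is bounded by a constant that depends only on $k$, and
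$$R-2a\xi'=\rho\Theta+\sqrt{1-\rho^2}N_1 .$$
By data processing, $\mathrm{KL}(P'\|Q')$ is at most the mean divergence of the conditional law of $R-2a\xi'$, given $\xi'$, from the standard Gaussian law. Using $\mathrm{KL}\le\chi^2$ and H3, we obtain
$$I(\xi';Y\mid Z')\le\sum_{j\ge1}\frac{\rho^{2j}}{j!}\,E\Big[E\big[H_j(\Theta)\mid\xi'\big]^2\Big].\tag{5}$$
By H4, the terms with $j\ge k$ sum to at most $B_1a^{2k}$, where $B_1$ does not depend on $a,q,q'$, or $\kappa$.

Next, consider $j<k$, and let $\varphi$ be the density of $\nu$. Conditioning on $(U,S)$ shows that the total variation distance between the laws of $(\xi',S)$ and $(\xi,S)$ is at most $\sup_{|y|\le1/q}\|\varphi(\cdot-y)-\varphi\|_1$. This tends to zero as $q\to\infty$. We have
$$E\big|E[H_j(\Theta)\mid\xi']\big|=\sup_{|\psi|\le1}E\big[\psi(\xi')H_j\big((S-\xi')/M\big)\big].$$
The integrands are uniformly bounded, and by Lemma B.1 the expectation on the right vanishes when $\xi'$ is replaced by $\xi$. The terms of (5) with $j<k$ therefore tend to zero as $q\to\infty$, uniformly in $\kappa$. We fix $q$ such that they sum to at most $a^{2k}$.

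*Step 3: conditioning on $Z$.* Let $D$ be the integer nearest to $q\kappa Z'$. Almost surely, the integer nearest to $qZ-\frac12$ is $J+W+D$. The pairs $(Z,D)$ and $(J+W,Z')$ therefore determine each other. Writing $\mathrm{Ent}$ for Shannon entropy, two applications of the chain rule give
$$I(\xi';Y\mid Z)\le\mathrm{Ent}(D)+I(\xi';Y\mid Z')+I(\xi',Y,Z';J+W).$$
Since $W$ is independent of $(\xi',Y,Z',J)$, the last term is at most
$$I(J;J+W)=\mathrm{Ent}(J+W)-\log q'\le\log(1+qk/q').$$
The law of $Z'$ does not depend on $\kappa$, and $E|D|\le2q\kappa E|Z'|$. The entropy of an integer variable tends to zero with its first absolute moment, so $\mathrm{Ent}(D)\to0$ as $\kappa\to0$. We choose $\kappa$ small and $q'$ large such that the first and last terms are both at most $a^{2k}$. This proves the claim with $B=B_1+3$. ∎

## C Proofs

In the proofs of the lower bounds, we write $\xi=X_0^\alpha$, $Y=X_1^\beta$, and $Z=X^C_{\le0}$. Let $I_z$ be the mutual information of $\xi$ and $Y$ under the conditional law given $Z=z$. Then
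$$\mathrm{TE}(\alpha,\beta\mid C)\ge I(\xi;Y\mid Z)=EI_Z.\tag{6}$$
By (1), under almost every such conditional law, $\varepsilon=\varepsilon_0^\alpha$ has law $\nu$ and is independent of $(\xi-\varepsilon,Y-A_{\beta\alpha}\xi)$.

**Proof of Theorem 2.1.** The function $\hat\nu$ is entire of order at most two. If it had no zeros, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $\nu$ would be Gaussian or degenerate. Hence it has a zero $\zeta\ne0$.

Let $\mathcal M$ be the set of laws such that $\int e^{x^2/K^2}d\mu\le8$. It is weakly compact, with uniformly bounded exponential moments. For $\mu\in\mathcal M$, we have $\hat\mu(0)=1$ and $|\hat\mu(s)|\le8e^{K^2|s|^2/4}$. Jensen's formula on the circle of radius $e|\zeta|$ shows that $\hat\mu$ vanishes at $\zeta$ to order at most $\log8+e^2K^2|\zeta|^2/4$. Lemma A.2 therefore applies with $k=\lfloor3+2K^2|\zeta|^2\rfloor$.

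By Markov's inequality, with probability at least $1/2$ we have both $E[e^{\xi^2/K^2}\mid Z]\le8$ and $\mathrm{Var}(Y\mid Z)\le4$. We apply Lemma A.2 on this event and use (6). ∎

**Proof of Corollary 2.2.** Each $X_0^\alpha$ is a linear combination of innovations with absolutely summable coefficients, so it is sub-Gaussian. We rescale $X^\beta$ and apply Theorem 2.1. ∎

**Proof of Proposition 3.2.** For a beta law with parameters $p$ and $q$, we have $\hat\nu(s)={}_1F_1(p;p+q;is)$. This function solves a second-order linear differential equation whose only finite singular point is 0. A multiple zero would force it to vanish identically.

Now let $\varphi$ be a $C^2$ density with $\varphi(0)\varphi(1)\ne0$. Integration by parts gives
$$G(s):=is\hat\nu(s)=\varphi(1)e^{is}-\varphi(0)-\int_0^1\varphi'(x)e^{isx}dx .$$
By another integration by parts, the integral and its derivative in $s$ are $O((1+|e^{is}|)/|s|)$. At zeros of large modulus, we thus have $\varphi(1)e^{is}=\varphi(0)+o(1)$ and $G'(s)=i\varphi(0)+o(1)\ne0$. A bounded set contains only finitely many zeros. ∎

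**Proof of Theorem 3.4.** Let $k=\lfloor L\rfloor$ and $a\le1$. All constants depend only on $\nu$ and $L$.

*Lower bound on $m$.* After subtracting a constant from $\xi$, its conditional laws belong to the set $\mathcal M$ of all laws on $[-L/2,L/2]$. We verify the assumption of Lemma A.2.

Let $n_\mu(r)$ be the number of zeros of $\hat\mu$ in $|s|\le r$, counted with multiplicity. We use the following theorem of Titchmarsh (1926): if $\nu$ has a density whose support has a convex hull of length one, then $n_\nu(r)\sim r/\pi$.

Suppose that, for some $\mu\in\mathcal M$, the function $\hat\mu$ vanishes to order at least $k+1$ at every zero of $\hat\nu$. As $\nu$ is simple, $n_\mu(r)\ge(k+1-o(1))r/\pi$. On the other hand, $\log|\hat\mu(s)|\le L|\operatorname{Im}s|/2$, so Jensen's formula gives
$$\int_0^r\frac{n_\mu(x)}{x}\,dx\le\frac1{2\pi}\int_0^{2\pi}\frac{Lr}2|\sin\theta|\,d\theta=\frac{Lr}\pi .$$
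Letting $r\to\infty$ gives $k+1\le L$, a contradiction.

Lemma A.2 thus applies on the event $\mathrm{Var}(Y\mid Z)\le4$, which has probability at least $3/4$. By (6), $m(a)\ge ca^{2k}$.

*Lower bound on $m_{\mathrm{pa}}$.* In this case, $Y$ is the sum of $A_{\beta\alpha}\xi$, a function of $Z$, and $\varepsilon_1^\beta$. Let $\sigma^2$ be the variance of $\nu$. By (1),
$$|\mathrm{Cov}(\xi,Y\mid Z)|=|A_{\beta\alpha}|\,\mathrm{Var}(\xi\mid Z)\ge a\sigma^2 .$$
We apply Lemma A.1 conditionally, with $\psi$ the product of the two centered variables. This gives $a\sigma^2\le2L\,(I_Z\mathrm{Var}(Y\mid Z))^{1/2}$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain $EI_Z\ge a^2\sigma^4/(4L^2)$.

*Lower bound on $m_\emptyset$.* Since $m_\emptyset\ge m$, it suffices to show that $I=I(\xi;Y)\ge ca^4$. We center all innovations, which does not move the zeros of their characteristic functions. Enumerate them, over all nodes and times, as $e_1,e_2,\ldots$, with $e_1=\varepsilon_0^\alpha$. Then
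$$\xi=\sum_jb_je_j,\qquad Y=\sum_jd_je_j,\qquad b_1=1,\quad d_1=A_{\beta\alpha},$$
with real coefficients and convergence in $L^2$. Every subsum of the first series is a conditional expectation of $\xi$, so it is bounded by $L$.

Fix a zero $\zeta$ of $\hat\nu$, and restrict to $|s|\le|\zeta|+3$ and $t\in[-1,1]$. If $\phi_j$ is the characteristic function of $e_j$, then
$$F(s,t)=F_l(s,t)\prod_{j\le l}\phi_j(b_js+d_jt),$$
where $F_l$ is the corresponding transform of the two tail sums. As $l\to\infty$, $F_l\to1$ uniformly on this set. We fix $l$ such that $F_l$ has no zeros there. A factor with $b_j=0$ is constant in $s$. A factor with $b_j\ne0$ is entire in $s$, and its zeros move with the constant *real* velocity $-d_j/b_j$ as $t$ varies.

The laws on $[-L,L]$ form a weakly compact set, on which weak convergence implies locally uniform convergence of characteristic functions. Hence there is a constant $\delta>0$ such that $|f|\ge\delta$ on some circle $|s|=r$ with $|\zeta|+1\le r\le|\zeta|+2$. The radius may depend on the law of $\xi$.

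We have $|g(t)|\ge1/2$. Put $G_t=F(\cdot,t)/g(t)$, so that $G_0=f$. By (2) and Cauchy's estimate,
$$|G_t-f|+|G_t'-f'|\le B_1\sqrt I\qquad\text{on }|s|=r.\tag{7}$$
If $B_1\sqrt I>\delta/2$, we are done. Otherwise, $|G_t|\ge\delta/2$ on the circle for all $t\in[-1,1]$, and no zero crosses it. The zeros inside the circle, listed with multiplicity, are then $s_h-\lambda_ht$ for $h$ in a fixed finite index set. All $\lambda_h$ are real. One of them equals $A_{\beta\alpha}$, as the factor $\phi_1$ vanishes at $\zeta$.

By the argument principle,
$$p(t):=\sum_h(s_h-\lambda_ht)^2=\frac1{2\pi i}\oint_{|s|=r}s^2\,\frac{G_t'(s)}{G_t(s)}\,ds ,$$
so (7) implies $|p(t)-p(0)|\le B_2\sqrt I$. Consequently,
$$2a^2\le2\sum_h\lambda_h^2=p(1)+p(-1)-2p(0)\le2B_2\sqrt I .$$

*Upper bounds.* It suffices to give examples with $\mathrm{Var}(X_0^\beta)\le4$, since dividing $X^\beta$ by two only halves the edge weight.

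First, let $X_t^\alpha=\varepsilon_t^\alpha$ and $X_t^\beta=aX^\alpha_{t-1}+\varepsilon_t^\beta$, with $\varepsilon^\beta$ standard Gaussian. For $C=\emptyset$ and for $C=\{\beta\}$, the transfer entropy is at most $\frac12\log(1+a^2\sigma^2)\le a^2$. This gives the bound on $m_{\mathrm{pa}}$, and all three bounds when $k=1$.

Now let $k\ge2$. Proposition B.2 gives $m(a)\le Ba^{2k}$.

For $m_\emptyset$, we use Example 1.3 with $\theta=-2a$. Let $\varepsilon^u$ and $\varepsilon^\alpha$ have law $\nu$, and let $\varepsilon^w$ and $\varepsilon^\beta$ be centered Gaussian with variance $1/2$. The pairs $(X_t^\alpha,X^\beta_{t+1})$ are i.i.d., so the transfer entropy equals $I(\xi;Y)$ for $C=\emptyset$ and for $C=\{\beta\}$. Here $\xi\in[0,2]$ and $Y=a\Theta+N$, where $\Theta=\varepsilon_0^\alpha-\varepsilon^u_{-1}$. We have $|\Theta|\le1$, and $E[\Theta\mid\xi]=0$ by symmetry.

Let $\Theta'$ be a conditionally independent copy of $\Theta$ given $\xi$. The mutual information is at most the mean $\chi^2$-divergence of the conditional law of $Y$ from the standard Gaussian law, so
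$$I(\xi;Y)\le Ee^{a^2\Theta\Theta'}-1\le e^{a^2}-1-a^2\le a^4 .\qquad∎$$

**Proof of Corollary 4.1.** For each edge, we shift and rescale its two coordinate processes to meet Definition 3.3. We choose $c$ smaller than the constants in the three lower bounds of Theorem 3.4.

The bound on $m$ shows that CS and dSGS never delete an edge of $\mathcal D$, and the bound on $m_{\mathrm{pa}}$ shows the same for CM. For CS$_\emptyset$, the bound on $m_\emptyset$ covers the first step. In the second step, the current parent set contains the true one, by induction, so the bound on $m_{\mathrm{pa}}$ applies.

Finally, suppose that $\alpha\to\beta$ is not in $\mathcal D$. Unless it has already been deleted, each algorithm tests a set $C\supseteq\mathrm{pa}(\beta)$. For this set, $X_1^\beta$ is a function of $X^C_{\le0}$ and $\varepsilon_1^\beta$. The transfer entropy is therefore zero, and the edge is deleted. ∎
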